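# Causal Inference from a Convex Propensity Model Alone: The $n^{-1/4}$ Rate Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average, quantile and other treatment effects can be estimated by modelling only the propensity score. We determine exactly when this permits root-$n$ inference. We assume unconfoundedness, and require every guarantee to be uniform over covariate laws and over outcome regressions, which need not be smooth. For every fixed, uniformly bounded, convex class of log-odds, an asymptotically centred root-$n$ estimator exists if and only if the class can be learned at rate $o(n^{-1/4})$. A root-$n$ consistent estimator exists if and only if it can be learned at rate $O(n^{-1/4})$. Our estimator covers regular convex losses with a bounded score. Under the first condition it is asymptotically normal, and it is efficient given any consistent outcome regression. Without convexity both rate conditions remain necessary. They become sufficient when strengthened by the factor $(\log n)^{-1/2}$, and this factor is sharp. For one-hidden-layer sigmoid networks with $\ell_1$-bounded output weights, the critical number of confounders has order $\log n/\log\log n$.

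## 1. Introduction

Weighting by an estimated propensity score handles many causal parameters with a single nuisance function (Hirano, Imbens and Ridder, 2003; Firpo, 2007). Chen, Liu, Ma and Zhang (2020) developed this approach for general convex losses and artificial neural networks (ANNs). They require a propensity estimate with error $o_P(n^{-1/4})$, and verify this rate for $p=o(\sqrt{\log n})$ confounders. The only direct restriction they place on the outcome regression is boundedness. Their proof, however, also uses a local approximation condition that involves the outcome, their Assumption 5. Yan, Chen and Yao (2025) have questioned conditions of this kind for network sieves.

This leaves a basic question. Does the $n^{-1/4}$ rate for one nuisance function suffice by itself, and is it needed? For convex classes of log-odds we prove that the answer to both parts is yes, with no logarithmic gap. Norm balls of networks with one hidden layer and unrestricted width are convex, as are Barron, Hölder and mixed smoothness balls.

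The same boundary has appeared in particular models. For Hölder classes, root-$n$ estimation needs the two smoothness indices to sum to at least $p/2$ (Robins et al., 2009). Under approximate sparsity, one sparsity index must exceed $1/2$ (Bradic et al., 2019). Wang and Shah (2024) allow arbitrary outcome regressions when a logistic propensity model has $o(\sqrt n/\log p)$ nonzero coefficients. Kennedy (2022) lists minimax theory beyond Hölder classes among the open problems of the area.

General theories have so far been of two kinds. Structure-agnostic lower bounds show that the product-rate condition of Chernozhukov et al. (2018) is unavoidable when only pilot estimates and their rates are known (Balakrishnan, Kennedy and Wasserman, 2023). When a class for the outcome regression is known, balancing does better. Hirshberg and Wager (2021) treat convex Donsker classes. Gu, Yin, Cai and Fan (2026) obtain, for well-specified classes, a remainder equal to the squared critical radius of a local Rademacher complexity; see also Gu (2026). Their lower bound is a worst case over classes with a given radius, so it does not decide what is possible for a given class.

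Our lower bound applies to every bounded class. Our upper bound concerns the propensity class and covers nonsmooth losses. For convex classes it needs neither a Donsker property nor an entropy integral. We also construct a nonconvex class that is learnable at rate $o(n^{-1/4})$ and admits no root-$n$ consistent estimator.

The estimator adds a linear correction to the weighted loss. The idea of finding the correction by matching moments from an auxiliary sample is due to Wang and Shah (2024). The new step, Theorem 2, shows that an entire convex class can be matched at the cost of its worst single entropy scale. We make no claim about the uncorrected plug-in estimator or about computing time.

Section 2 introduces the complexity conditions and the matching inequality. Section 3 defines the estimator, and Section 4 gives the main theorems. Section 5 covers inference, Section 6 treats ANNs in growing dimension, and Section 7 concludes. Proofs are in the Appendix.

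## 2. Complexity and learnability of a propensity class

Let $\mathcal G$ be a class of functions of the confounders $X$, bounded in absolute value by $M$. The propensity score is $\pi^*=L(g^*)$, where $g^*\in\mathcal G$ and $L$ is the logistic function. Thus $c_0\le\pi^*\le1-c_0$ with $c_0=L(-M)$.

We write $\|\cdot\|$ for the norm of $L^2(F_X)$, where $F_X$ is the law of $X$. Constants $c,C$ never depend on $n$, the dimension or $F_X$. Suprema are assumed measurable. The uniform entropy is
$$H(\varepsilon;\mathcal G)=\sup_Q\log N(\varepsilon,\mathcal G,L^2(Q)),$$
where $Q$ ranges over finitely supported laws and $N$ is the covering number.

We call $\mathcal G$ *learnable at rate* $o(r_n)$ if some estimator has $\|\hat g-g^*\|=o_P(r_n)$ uniformly over $g^*\in\mathcal G$ and $F_X$. Rate $O(r_n)$ is defined likewise. The next result is a version of the classical link between entropy and risk (Yang and Barron, 1999).

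**Theorem 1.** *Let $b\in\{0,1\}$. A fixed bounded class is learnable at rate $o(n^{-1/4}(\log n)^{-b/2})$ if and only if $H(\varepsilon)=o(\varepsilon^{-2}\log^{-2b}(1/\varepsilon))$ as $\varepsilon\to0$. The same holds with $O$ in place of $o$.*

For the upper bounds, the class may change with $n$.

**Assumption 1.** The class $\mathcal G_n$ is bounded by $M$. For known numbers with $1/\log n\le\Delta_n=O(1)$, one of the following holds.

- (C) $\mathcal G_n$ is convex, and $\varepsilon^2H(\varepsilon;\mathcal G_n)\le\Delta_n$ for $1/n\le\varepsilon\le n^{-1/5}$.
- (N) $\int_{1/n}^{n^{-1/5}}\sqrt{H(\varepsilon;\mathcal G_n)}\,d\varepsilon\le\sqrt{\Delta_n}$.

Condition (C) controls the largest of about $\log n$ dyadic terms, while (N) controls their sum. The following inequality explains why the largest term suffices under convexity.

**Theorem 2.** *Suppose (C) holds, $n/\log n\le k\le n$, and $1/\log n\le\eta\le1$. Let $(X_i',U_i)_{i\le k}$ be i.i.d., with $U_i$ bounded by a constant and $u(x)=E[U_i\mid X_i'=x]$. Let $(X_i)_{i\le k}$ be an independent copy of $(X_i')_{i\le k}$. For large $n$ there are random $e_1,\dots,e_k\in[-\eta,\eta]$ such that*
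$$E\sup_{f\in\mathcal G_n-\mathcal G_n}\Big|\frac1k\sum_i\{u(X_i)+e_i\}f(X_i)-\frac1k\sum_iU_if(X_i')\Big|\le C\eta^{-3}\sqrt{\Delta_n/k}.$$

With $e_i=0$, chaining would lose a factor $\log n$. Theorems 1 and 2 are proved in Appendices A and B.

## 3. Parameters of interest and the estimator

We observe $n$ independent copies of the confounders, treatment and outcome. Fix one of finitely many treatment levels. Let $D$ be its indicator and $Y^*$ its potential outcome, so that $Y=Y^*$ when $D=1$. For a convex loss $\mathcal L$ with right derivative $\mathcal L'$, put
$$\beta^*=\arg\min_\beta E\mathcal L(Y^*-\beta),\qquad \psi_\beta=\mathcal L'(Y^*-\beta),\qquad \mathcal E_\beta(x)=E[\psi_\beta\mid X=x].$$
We omit the subscript when $\beta=\beta^*$. Treatment effects are contrasts of $\beta^*$ across levels.

**Assumption 2.** $Y^*\perp D\mid X$, and $P(D=1\mid X)=L(g^*(X))$ with $g^*\in\mathcal G_n$.

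**Assumption 3.** There are a constant $B$, a number $\Gamma\ge1/B$ and a compact interval $\Theta\supset[\beta^*-1/B,\beta^*+1/B]$ such that $E\psi^2\ge1/B$ and, for $\beta\in\Theta$,
$$|\psi_\beta|\le B,\qquad\|\mathcal E_\beta-\mathcal E\|\le B|\beta-\beta^*|,\qquad|E\psi_\beta+\Gamma(\beta-\beta^*)|\le B(\beta-\beta^*)^2.$$

Assumption 3 imposes no regularity in $x$. It holds for means of bounded, nondegenerate outcomes. It holds for quantiles when the conditional density is bounded, and the marginal density is Lipschitz and bounded below at $\beta^*$.

Set $q=\lceil\Delta_n^{-1/20}\rceil$, $k=\lfloor n/(q+3)\rfloor$ and $t_n=\Delta_n^{1/5}n^{-1/2}$. Form disjoint blocks of size $k$, labelled $-2,-1,0,1,\dots,q$. The first three are *auxiliary*. Write $P_b$ for the average over block $b$, and $\bar P=q^{-1}\sum_{b=1}^qP_b$.

**Step 1.** From block $-2$, compute $\hat g\in\mathcal G_n$ with $\|\hat g-g^*\|^2=O_P(\sqrt{\Delta_n/k})$. Lemma A.1 provides such an estimator. Put $\hat\pi=L(\hat g)$.

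**Step 2.** Let $\tilde\beta$ minimize $P_{-1}[D\mathcal L(Y-\beta)/\hat\pi]$ over $\Theta$. Let $\tilde{\mathcal E}$ be any function bounded by $B$ and computed from blocks $-2$ and $-1$. The choice $\tilde{\mathcal E}=0$ is allowed.

**Step 3.** Put $R=D(\psi_{\tilde\beta}-\tilde{\mathcal E})/\hat\pi$. For $b\ge1$ and $\mu\in\mathbb R^k$, define
$$\mathcal K_b=\{g-\hat g:\ g\in\mathcal G_n,\ (P_0+P_b)(g-\hat g)^2\le n^{-2/5}\},$$
$$I_b(\mu)=\sup_{f\in\mathcal K_b}\big|P_b[(1-\hat\pi)\mu f]-P_0[(1-\hat\pi)Rf]\big|.$$
Restrict $\mu$ to the box $|\mu_i|\le(2B+1)/c_0$. On block $b$, let $\hat\mu$ minimize $P_b[(1-\hat\pi)\mu^2/\hat\pi]$ subject to $I_b(\mu)\le\max\{t_n,\min I_b\}$.

**Step 4.** Define
$$\hat\beta\in\arg\min_{\beta\in\Theta}\ \bar P\Big[\frac D{\hat\pi}\mathcal L(Y-\beta)+\beta\,(\tilde{\mathcal E}+\hat\mu)\Big(\frac D{\hat\pi}-1\Big)\Big].\tag{3.1}$$

## 4. Large sample properties

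### 4.1 Properties of the estimator

Call an estimator *centred root-$n$* if, uniformly over the model,
$$\sqrt n(\hat\beta-\beta^*)=Z_n+o_P(1),\qquad EZ_n=0,\qquad EZ_n^2\le C.$$
Every uniformly asymptotically linear estimator with bounded asymptotic variance has this property. Let $S=D(\psi-\mathcal E)/\pi^*+\mathcal E$. Then $S/\Gamma$ is the usual efficient influence function.

**Theorem 3.** *The following hold uniformly over all laws satisfying Assumptions 1–3.*

*(i) $\hat\beta-\beta^*=O_P(n^{-1/2})$.*

*(ii) If $\Delta_n\to0$, then $\hat\beta$ is centred root-$n$, and $\Gamma\sqrt n(\hat\beta-\beta^*)/\sigma_n\to_d N(0,1)$. Here $\sigma_n$ depends on the data only through the auxiliary blocks, and*
$$ES^2\le\sigma_n^2\le ES^2+\int\frac{1-\pi^*}{\pi^*}(\tilde{\mathcal E}-\mathcal E)^2dF_X+o_P(1).\tag{4.1}$$

*(iii) If also $\|\tilde{\mathcal E}-\mathcal E\|=o_P(1)$, then $\sqrt n(\hat\beta-\beta^*)=\Gamma^{-1}n^{-1/2}\sum_{i\le n}S_i+o_P(1)$.*

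The proof is in Appendix C. The upper bound in (4.1) is the variance of the augmented score that uses $\tilde{\mathcal E}$ and the *true* propensity score. Thus estimating $\pi^*$ costs nothing to first order, however poor $\tilde{\mathcal E}$ is. Part (iii) needs no rate for $\tilde{\mathcal E}$.

### 4.2 Necessity of the rate

Let $\mathcal P(\mathcal G)$ consist of all laws satisfying Assumption 2 for $\mathcal G$, with $Y^*\in\{-1,1\}$ and $|E[Y^*\mid X]|\le1/2$. The target is $\beta^*=EY^*$. The next theorem does not assume convexity.

**Theorem 4.** *(i) Let $\mathcal G_l$, $l\ge1$, be classes bounded by $M$. Suppose $\varepsilon_l\to0$ and $\varepsilon_l^2H(\varepsilon_l;\mathcal G_l)\to\infty$. Then there are sample sizes $n_l\ge\varepsilon_l^{-1/3}$ at which no estimator has error $O_P(n_l^{-1/2})$ uniformly over $\mathcal P(\mathcal G_l)$.*

*(ii) If a fixed bounded class has $\limsup_{\varepsilon\to0}\varepsilon^2H(\varepsilon)>0$, then no estimator is centred root-$n$ over $\mathcal P(\mathcal G)$.*

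The proof is in Appendix D. The least favourable covariate laws are discrete, and the estimator may know them.

**Remark 1.** Theorem 4 extends to quantiles. Replace an outcome $s\in\{-1,1\}$ by a draw from the density $(1+sy)/2$ on $[-1,1]$. The new marginal density is $(1+\beta^*y)/2$. So $\beta^*$ is a smooth function of any fixed interior quantile, and the delta method applies.

We can now state the main result.

**Theorem 5.** *Let $\mathcal G$ be a fixed, uniformly bounded, convex class. The following are equivalent.*

*(a) $\mathcal G$ is learnable at rate $o(n^{-1/4})$.*

*(b) $\varepsilon^2H(\varepsilon;\mathcal G)\to0$ as $\varepsilon\to0$.*

*(c) The mean has a centred root-$n$ estimator over $\mathcal P(\mathcal G)$.*

*(d) For every loss and every $B$, some estimator has the properties in Theorem 3(ii)–(iii), uniformly under Assumptions 2 and 3.*

*Likewise, learnability at rate $O(n^{-1/4})$ is equivalent to uniform root-$n$ consistent estimation of the mean, and to the same property for all these losses.*

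*Proof.* Theorem 1 gives (a)$\Leftrightarrow$(b). Under (b), condition (C) holds with $\Delta_n\to0$, so Theorem 3 gives (d). Statement (d) contains (c), and Theorem 4(ii) gives (c)$\Rightarrow$(b). For the last assertion use Theorems 1, 3(i) and 4(i). ∎

### 4.3 Nonconvex classes

**Theorem 6.** *(i) If a fixed bounded class is learnable at rate $o(n^{-1/4}(\log n)^{-1/2})$, then (d) holds. The corresponding $O$ rate gives uniform root-$n$ consistency.*

*(ii) For every sequence $a_n\to\infty$ there is a bounded class $\mathcal G$ that is learnable at both rates $o(n^{-1/4})$ and $o(a_nn^{-1/4}(\log n)^{-1/2})$, but has no uniformly root-$n$ consistent estimator over $\mathcal P(\mathcal G)$.*

The proof is in Appendix E. Its multiscale example resembles the one that Gao (2001) used for the entropy of convex hulls.

## 5. Statistical inference

Inference requires neither a density estimate nor a refit of the propensity score. Let $\omega_i$ be i.i.d. positive weights with mean and variance one, independent of the data. Define $\hat\beta^\omega$ by multiplying the $i$th term in (3.1) by $\omega_i$, keeping $\hat\pi$, $\tilde{\mathcal E}$ and $\hat\mu$ fixed. Use the same blocks and weights at all treatment levels, and collect the estimates in vectors.

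**Theorem 7.** *Suppose Assumptions 1–3 hold at every level with a common $\Delta_n\to0$. There are bounded random matrices $\Sigma_n$ such that both of the following laws are within $o_P(1)$ of $N(0,\Sigma_n)$ in bounded Lipschitz distance:*

- *the law of $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)$ given the auxiliary blocks;*
- *the law of $\sqrt n(\hat{\boldsymbol\beta}^\omega-\hat{\boldsymbol\beta})$ given the data.*

Percentile intervals are therefore uniformly valid for contrasts whose variance under $\Sigma_n$ is bounded away from zero. The proof is in Appendix C.

## 6. Neural networks with a diverging number of confounders

Let the activation $\phi$ be a continuous distribution function, such as $L$. Consider networks
$$\sum_jc_j\,\phi(a_j^\top x-b_j),\qquad\sum_j|c_j|\le M,$$
with any width and any inner weights. Let $\mathcal N_p$ contain the continuous functions on $[0,1]^p$ that such networks approximate arbitrarily well on every finite set. This class is convex. By Barron (1993), it contains every $g$ for which $|g(0)|$ and the first Fourier moment are at most $M/3$.

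**Theorem 8.** *Fix $M>0$.*

*(i) If $p_n\le\log n/(10\log\log n)$, then $\mathcal N_{p_n}$ satisfies (C) with $\Delta_n\to0$. Hence Theorems 3 and 7 apply under Assumptions 2 and 3.*

*(ii) There is a constant $C_*$ such that, if $p_n\ge C_*\log n/\log\log n$ for all large $n$, no estimator is uniformly root-$n$ consistent over $\mathcal P(\mathcal N_{p_n})$.*

The proof is in Appendix F.

## 7. Conclusion

For a fixed bounded convex class of log-odds, with covariate law and outcome regression unrestricted, centred root-$n$ inference is possible exactly when the propensity score can be learned faster than $n^{-1/4}$. For nonconvex classes, the weakest rate that always suffices is smaller by $\sqrt{\log n}$. Our criteria use the worst covariate law. An exact criterion for one prescribed covariate law remains open.

## Appendix

### A. Entropy facts and proof of Theorem 1

Points $x_1,\dots,x_m$ are *$s$-shattered* if there are levels $b_i$ such that every $\sigma\in\{-1,1\}^m$ has a $g$ in the class with $\sigma_i\{g(x_i)-b_i\}\ge s$ for all $i$. Let $v(s)$ be the supremum of such $m$.

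The Varshamov–Gilbert lemma gives at least $e^{m/8}$ sign patterns at mutual Hamming distance at least $m/4$. Hence
$$v(s)\le8H(s/3).\tag{A.1}$$

We use two results of Rudelson and Vershynin (2006), with absolute constants.

- **(RV1)** If $v(s)\le a/s$ for all $s\ge t$, then $H(Ct)\le Ca/t$. This is the envelope form of their Theorem 1.3, proved in their Section 5.
- **(RV2)** Let a class on $k$ points be bounded by 1. If $0<t<1/2$, $1\le V\le k$ and $v(ct)\le V$, then it has a sup-norm $t$-net of log-cardinality at most $CV\log^2(Ck/(Vt))$. This follows from their Theorem 4.4.

**Lemma A.1.** *If $k\varepsilon^2\to\infty$ and $H(\varepsilon)\le Ck\varepsilon^2$, then $k$ observations yield $\hat g\in\mathcal G$ with $\|\hat g-g^*\|\le C'\varepsilon$, with probability tending to one uniformly.*

*Proof.* Take an $\varepsilon$-net of $\mathcal G$ in the empirical norm $\|\cdot\|_m$ of the first $m=\lfloor k/2\rfloor$ covariates. Theorem 11.2 of Györfi et al. (2002) gives
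$$P\{\exists g:\|g-g^*\|>2\|g-g^*\|_m+t\}\le3\exp\{H(ct)-cmt^2\}.$$
Take $t$ to be a large multiple of $\varepsilon$. Then, with probability tending to one, the net contains a function within $C\varepsilon$ of $g^*$.

On the remaining observations, minimize the average of $(D-L(g))^2$ over the net. The excess loss of $g$ is bounded, has mean $\|L(g)-\pi^*\|^2$, and has variance at most four times its mean. By Bernstein's inequality and a union bound, with probability tending to one each empirical excess loss differs from its mean by at most half that mean plus $C\varepsilon^2$. The claim follows because $L$ is bi-Lipschitz on $[-M,M]$. ∎

Under either part of Assumption 1, the lemma applies with $\varepsilon=(\Delta_n/k)^{1/4}$.

**Lemma A.2.** *Suppose $H(\varepsilon)\ge h$, where $h<\infty$ and $\varepsilon h$ exceeds a large constant. Then there are $\gamma\in[c\varepsilon,M]$, $N\ge c\varepsilon h/\gamma$, a finitely supported law $F$, and at least $e^N$ functions in $\mathcal G$ such that any two distinct ones satisfy*
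$$\|g-g'\|_{L^1(F)}\ge\gamma,\qquad\|g-g'\|_{L^2(F)}\le C\gamma.$$
*In particular, $N\gamma^2\ge c\varepsilon^2h$.*

*Proof.* By (RV1), some $s\ge c\varepsilon$ has $sv(s)>c\varepsilon h$. Restrict the class to a finite $s$-shattered set with more than $c\varepsilon h/s$ points. From now on, $v$ and $H$ refer to this restriction.

Choose $s_0\ge s$ with $s_0v(s_0)\ge\frac12\sup_{t\ge s}tv(t)$, and put $m=v(s_0)$. Then $v(t)\le2ms_0/t$ for $t\ge s_0$. By (RV1), $H(As_0)\le m/16$ for an absolute constant $A$.

Let $F$ be uniform on an $s_0$-shattered set of size $m$. The Varshamov–Gilbert patterns give $e^{m/8}$ functions with $L^1(F)$ separation $s_0/2$. At least $e^{m/16}$ of them lie in one $L^2(F)$ ball of radius $As_0$. Take $\gamma=s_0/2$ and $N=m/16$. ∎

*Proof of Theorem 1.* Sufficiency follows from Lemma A.1. For necessity, apply Lemma A.2 with $h=T/\varepsilon^2$ and take $n=\lfloor cN/\gamma^2\rfloor$. For small $c$, the Kullback–Leibler divergences between the resulting sample laws are at most $N/4$. By Fano's inequality, every estimator has, for one of these laws, error at least
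$$\gamma/2\ge c(T/n)^{1/4}$$
with probability at least $1/2$. Also $n\ge cT/\varepsilon$.

If the entropy condition fails, choose $\varepsilon\to0$ and $T$ with $T\log^{2b}(1/\varepsilon)$ bounded below in the $o$ case, or diverging in the $O$ case. Then $\log n\ge\frac12\log(1/\varepsilon)$ eventually, so the stated learning rate fails. ∎

### B. Proof of Theorem 2

Put $\mathcal K=\mathcal G_n-\mathcal G_n$. This class is convex, symmetric and bounded by $2M$. By (A.1), (C) and monotonicity of $H$,
$$v(s;\mathcal K)\le C\Delta_n(s^{-2}+n^{2/5})\qquad(s\ge6/n).\tag{B.1}$$
Write $\Omega(\eta)=C\eta^{-3}\sqrt{\Delta_n/k}$. Steps 1 and 2 hold for $c/\log n\le\eta\le1$.

**Step 1: an offset bound.** Fix points $x_i$ and numbers $|b_i|\le2$, and let $\sigma_i$ be independent random signs. We claim that
$$E\sup_{f\in\mathcal K}\frac1k\sum_i(\sigma_ib_i-\eta/2)f_+(x_i)\le\Omega(\eta).\tag{B.2}$$

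Set $\theta=\eta/48$, $\rho=C_1\theta^{-1}\sqrt{\Delta_n/k}$ and $a_j=2^j\rho$. Define $c_j(t)=\min(t_+,2a_j)$ and $\ell_j(t)=(c_j(t)-a_j)_+$. Then
$$t_+=\min(t_+,\rho)+\sum_{j\ge0}\ell_j(t).$$
Only layers with $a_j\le2M$ matter.

Clipping does not increase the shattering dimension. For large $C_1$, (B.1) bounds that of $c_j\circ\mathcal K$ at scale $c\theta a_j$ by $k4^{-j}/2+Cn^{2/5}$. Apply (RV2) after dividing by $2a_j$. This gives a sup-norm $\theta a_j$-net of $c_j\circ\mathcal K$ on the $x_i$, whose size $N_j$ satisfies
$$\log N_j\le Ck4^{-j}\{j+\log(1/\theta)\}^2+Cn^{2/5}\log^2n.$$

Let $c_j(f^j)$ be the net element for $f$. At every $x_i$,
$$|\ell_j(f)-\ell_j(f^j)|\le\theta a_j\,1\{f\ge a_j/2\},$$
because both terms vanish when $f<a_j/2$. These errors sum to at most $4\theta f_+$. Since $|\sigma_ib_i-\eta/4|\le3$ and $12\theta=\eta/4$,
$$\sum_i(\sigma_ib_i-\eta/2)f_+(x_i)\le2\rho k+\sum_j\sum_i(\sigma_ib_i-\eta/4)\ell_j(f^j(x_i)).$$

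For $z\in[0,a_j]^k$ and $\lambda=\eta/(8a_j)$, Hoeffding's lemma gives
$$E\exp\Big\{\lambda\sum_i(\sigma_ib_i-\eta/4)z_i\Big\}\le1.$$
So the expected maximum over the $j$th net is at most $8a_j\log N_j/\eta$. Summing over $j$ bounds the left side of (B.2) by
$$C\eta^{-1}\rho\log^2(1/\theta)+\frac{Cn^{2/5}\log^2n}{\eta k}\le\Omega(\eta).$$

**Step 2: relative deviations.** Let $P_k$ be the empirical law of an i.i.d. sample, and let $\xi$ be a function of one observation with $|\xi|\le1$. We have the identity
$$(P_k-P)(\xi f_+)-\eta Pf_+=(P_k-P)\{(\xi+\eta/2)f_+\}-\tfrac\eta2(P_k+P)f_+.$$
Replace $P$ by an independent sample using Jensen's inequality, and swap paired observations at random. This is the offset symmetrization of Liang, Rakhlin and Sridharan (2015). With (B.2), it yields
$$E\sup_{f\in\mathcal K}\{(P_k-P)(\xi f_+)-\eta Pf_+\}\le2\Omega(\eta).\tag{B.3}$$

Let $P_k'$ and $P_k$ denote the two samples in the theorem. Write $f=f_+-(-f)_+$. Apply (B.3) to constant multiples of $\pm U$ and $\pm u$, with $c\eta$ in place of $\eta$. This gives
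$$P_k'(Uf)-P_k(uf)\le\tfrac\eta2P|f|+W_1\quad\text{for all }f\in\mathcal K.$$
Applying (B.3) with $\xi=-1$ and offset $1/2$ gives $P|f|\le2P_k|f|+W_2$ for all $f\in\mathcal K$. Both $W_j$ are nonnegative, with mean at most $C\Omega(\eta)$. Hence
$$E\sup_{f\in\mathcal K}\{P_k'(Uf)-P_k(uf)-\eta P_k|f|\}\le C\Omega(\eta).$$

**Step 3: duality.** The class $\mathcal K$ is convex, and $[-\eta,\eta]^k$ is compact and convex. By the minimax theorem, the last supremum equals
$$\min_{e\in[-\eta,\eta]^k}\ \sup_{f\in\mathcal K}\{P_k'(Uf)-P_k((u+e)f)\}.$$
Symmetry of $\mathcal K$ supplies the absolute value. ∎

### C. Proofs of Theorems 3 and 7

We argue along an arbitrary sequence of admissible laws, which gives uniformity. Let $\mathcal A$ denote the auxiliary blocks. Put $h=g^*-\hat g$ and $\delta=\|h\|$. Then $\delta^2=O_P(n^{-1/2})$, and $\delta^2=o_P(n^{-1/2})$ if $\Delta_n\to0$. By Markov's inequality, $h$ belongs to every $\mathcal K_b$ with probability tending to one.

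**Step 1: the pilot.** For each $\beta$, given $\hat g$,
$$P_{-1}[D\psi_\beta/\hat\pi]=E\psi_\beta+O(\delta)+O_P(k^{-1/2}).$$
The left side is monotone in $\beta$. Assumption 3 therefore gives $\tilde\beta-\beta^*=O_P(\delta+k^{-1/2})$.

The conditional mean of $R$ given $X$ is $r=(\pi^*/\hat\pi)(\mathcal E_{\tilde\beta}-\tilde{\mathcal E})$. It satisfies
$$\|r-(\mathcal E-\tilde{\mathcal E})\|=O_P(\delta+k^{-1/2}).\tag{C.1}$$

**Step 2: feasibility.** Put $\eta=\min(1,\Delta_n^{1/20})$, $U=(1-\hat\pi)R$ and $u=(1-\hat\pi)r$. We claim that each block has a vector $\mu^\circ$ in the box with
$$|\mu_i^\circ-r(X_i)|\le\eta/c_0,\qquad EI_b(\mu^\circ)\le C\Delta_n^{13/40}n^{-1/2}.\tag{C.2}$$
Under (C), apply Theorem 2 given blocks $-2$ and $-1$, and set $\mu^\circ=r+e/(1-\hat\pi)$.

Under (N), take $\mu^\circ=r$. Pair the covariates of blocks $0$ and $b$, and note that $\mathcal K_b$ depends only on the unordered pairs. Given those pairs, $(P_0-P_b)(uf)$ is a Rademacher sum. Given all covariates, $P_0[(U-u)f]$ is an average of independent, bounded, centred terms. In the pooled empirical norm, both processes are $C$-Lipschitz and have sub-Gaussian increments with constant $C/\sqrt k$. Dudley's bound, truncated at $1/n$, gives $EI_b(r)\le C\sqrt{\Delta_n/k}$. This proves (C.2).

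It follows that $q^{-1}\sum_bI_b(\hat\mu)$ has mean at most $t_n+C\Delta_n^{13/40}n^{-1/2}$. Also, $\mu^\circ$ is feasible in Step 3 of the estimator except with probability $C\Delta_n^{1/8}$.

**Step 3: the score expansion.** Define
$$A_\beta=\frac{D\psi_\beta}{\hat\pi}-(\tilde{\mathcal E}+\hat\mu)\Big(\frac D{\hat\pi}-1\Big),\qquad
\zeta=S-(\tilde{\mathcal E}+\hat\mu-\mathcal E)\Big(\frac D{\pi^*}-1\Big).$$
Direct calculation gives
$$A_{\beta^*}-\zeta=D(\psi-\tilde{\mathcal E}-\hat\mu)(1/\hat\pi-1/\pi^*).$$

Condition on $\mathcal A$ and all covariates, which fixes $\hat\mu$. These differences are then independent. Their variances are at most $Ch^2$, and their means are
$$(\mathcal E-\tilde{\mathcal E}-\hat\mu)(1-\hat\pi)h+O(h^2).$$
Put $T=\int(\mathcal E-\tilde{\mathcal E})(1-\hat\pi)h\,dF_X$. Chebyshev's inequality and (C.1) give
$$\bar P[(\mathcal E-\tilde{\mathcal E})(1-\hat\pi)h]=T+O_P(\delta n^{-1/2}),\qquad P_0[Uh]=T+O_P(\delta^2+\delta k^{-1/2}).$$
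When $h\in\mathcal K_b$, we also have $|P_b[\hat\mu(1-\hat\pi)h]-P_0[Uh]|\le I_b(\hat\mu)$. Thus $T$ cancels, and
$$\bar P(A_{\beta^*}-\zeta)=O_P\Big(\delta^2+\delta k^{-1/2}+q^{-1}\sum_bI_b(\hat\mu)\Big).\tag{C.3}$$
This is $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ if $\Delta_n\to0$.

**Step 4: normality.** Given $\mathcal A$, the variables $\sqrt k\,P_b\zeta$, $1\le b\le q$, are i.i.d. and centred. Their fourth moments are bounded. Indeed, $S$ contributes a bounded i.i.d. sum, and the other part is a bounded, independent, centred sum given the covariates.

Since $E[S(D/\pi^*-1)\mid X]=0$, their common variance is
$$\sigma_n^2=ES^2+E\Big[P_1\Big\{\frac{1-\pi^*}{\pi^*}(\tilde{\mathcal E}+\hat\mu-\mathcal E)^2\Big\}\,\Big|\,\mathcal A\Big].\tag{C.4}$$
It lies between $1/B$ and $C$, because $ES^2\ge E\psi^2$. So $\sqrt n\,\bar P\zeta$ has mean zero and bounded variance. If $\Delta_n\to0$, then $q\to\infty$ and $qk/n\to1$. Lyapunov's theorem then gives $\sqrt n\,\bar P\zeta/\sigma_n\to_dN(0,1)$ conditionally on $\mathcal A$.

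To prove (4.1), write $\|\mu\|_*^2=P_1[(1-\hat\pi)\mu^2/\hat\pi]$. The vector $\hat\mu$ is the projection of zero onto a convex set in this norm. Whenever $\mu^\circ$ is feasible, this gives $\|\hat\mu-\mu^\circ\|_*\le\|\mu^\circ\|_*$. Hence
$$\|\hat\mu-(\mathcal E-\tilde{\mathcal E})\|_*\le\|\mathcal E-\tilde{\mathcal E}\|_*+2\|\mu^\circ-(\mathcal E-\tilde{\mathcal E})\|_*.$$
The last term is $o_P(1)$ by (C.1) and (C.2). All quantities are bounded, and replacing $\hat\pi$ by $\pi^*$ in the weight costs $o_P(1)$. Taking conditional expectations proves (4.1).

**Step 5: the minimizer.** Fix $s$ and put $\beta=\beta^*+s/\sqrt n$. Monotonicity of $\psi_\beta$ gives
$$E(\psi_\beta-\psi)^2\le2B|E\psi_\beta|=O(n^{-1/2}).$$
Together with Assumption 3, this yields
$$\bar P(A_\beta-A_{\beta^*})=-\Gamma s/\sqrt n+o_P(n^{-1/2}).\tag{C.5}$$

The function $-\bar PA_\beta$ is a subgradient of the convex criterion (3.1). So $\hat\beta$ lies between any two points at which it has opposite signs. This proves (i). Applying (C.5) on finite grids of $s$ then gives
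$$\hat\beta-\beta^*=\Gamma^{-1}\bar PA_{\beta^*}+o_P(n^{-1/2}).$$
With (C.3) and Step 4, this proves (ii).

Under the hypothesis of (iii), $\sqrt{qk}\,\bar P(\zeta-S)$ has conditional variance $\sigma_n^2-ES^2=o_P(1)$. Only $o(n)$ observations are omitted from $\bar P$, so (iii) follows. ∎

*Proof of Theorem 7.* Let $\boldsymbol\zeta$ collect $\zeta/\Gamma$ across levels, and put $\Sigma_n=E[P_1\boldsymbol\zeta\boldsymbol\zeta^\top\mid\mathcal A]$. Different observations in a block are uncorrelated. The vector version of Step 4 therefore gives the first claim.

The proof of (C.5) is unchanged by the weights. Hence at each level
$$\hat\beta^\omega-\hat\beta=\Gamma^{-1}\bar P[(\omega-1)A_{\beta^*}]+o_P(n^{-1/2}).$$
The $A_{\beta^*}$ are bounded, and $\bar P(A_{\beta^*}-\zeta)^2=o_P(1)$. The law of large numbers over blocks gives $\bar P\boldsymbol\zeta\boldsymbol\zeta^\top=\Sigma_n+o_P(1)$. Lindeberg's theorem, conditionally on the data, gives the second claim. ∎

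### D. Proof of Theorem 4

Take $F,\gamma,N$ and the functions $g_\theta$ from Lemma A.2. Let $\theta$ be uniform on their index set. Put $\pi_\theta=L(g_\theta)$ and $w_\theta=1/\pi_\theta$. The $w_\theta$ have $L^1(F)$ separation at least $c\gamma$ and $L^2(F)$ diameter at most $C\gamma$. Assume $n\le N/4$, and set $\lambda=c_0/2$.

**Step 1: two independent samples.** A *$\pi$-sample* consists of $n$ draws of $(X,D')$, where $X\sim F$ and
$$P(D'=1\mid X)=(\pi-\lambda)/(1-\lambda).$$
For a function $|\varphi|\le1$, a *$\varphi$-sample* consists of $n$ draws of $(X,Y')$, where $X\sim F$ and $Y'\in\{-1,1\}$ has conditional mean $\varphi(X)$.

These two samples generate an observational study. With probability $\lambda$, observation $i$ is $(X,1,Y')$ from the $\varphi$-sample. Otherwise it is $(X,D')$ from the $\pi$-sample, with a fair sign as outcome if $D'=1$. In this study,
$$P(D=1,Y=y\mid X)=(\pi+\lambda y\varphi)/2.$$
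So its propensity score is $\pi$, its outcome regression is $\lambda\varphi/\pi$, and
$$\beta^*=\lambda\int\varphi\,\pi^{-1}\,dF.$$
For $\pi=\pi_\theta$ its law belongs to $\mathcal P(\mathcal G)$.

**Step 2: hiding the dependence between the samples.** We use a conditioning argument in the style of Montanari (2008) and Raghavendra and Tan (2012).

Let $K=\lfloor N/(4n)\rfloor$, and generate $\mathcal B_1,\dots,\mathcal B_K$ successively. At stage $j$, put
$$\bar w_j=E[w_\theta\mid\mathcal B_{<j}],\qquad\varphi_{j,\theta}=\operatorname{sign}(w_\theta-\bar w_j),$$
and let $\mathcal B_j$ be a $\varphi_{j,\theta}$-sample. Let $\mathcal D$ be a $\pi_\theta$-sample, independent of all $\mathcal B_j$ given $\theta$.

Each observation in $\mathcal B_j$ carries at most one bit about $\theta$. So the mutual information satisfies $I(\theta;\mathcal B_{\le K})\le N/4$. Fano's inequality gives
$$E\|w_\theta-\bar w_j\|_{L^1(F)}\ge c\gamma\quad\text{for every }j.$$
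On the other hand, the chain rule and data processing give
$$\sum_{j\le K}I(\mathcal D;\mathcal B_j\mid\mathcal B_{<j})\le I(\mathcal D;\theta)\le Cn\gamma^2.$$
Fix a $j$ whose summand is at most $Cn^2\gamma^2/N$.

Let $Q_1$ be the law of $(\mathcal B_{<j},\mathcal D,\mathcal B_j)$. Define $Q_0$ in the same way, except that $\mathcal D$ is generated from an independent draw $\theta'$ from the posterior given $\mathcal B_{<j}$. The divergence between these laws is the chosen summand, so
$$\mathrm{KL}(Q_1\|Q_0)\le Cn^2\gamma^2/N.\tag{D.1}$$

Let $\pi$ and $\varphi$ be the functions that generate $\mathcal D$ and $\mathcal B_j$, and put $\tau=\int\varphi(\pi^{-1}-\bar w_j)dF$. Then
$$|\tau|\le C\gamma,\qquad E_1\tau\ge c\gamma,\qquad E_0\tau=0.\tag{D.2}$$
Apply any estimator $\hat\beta$ to the study of Step 1, and define
$$\hat\tau=\hat\beta/\lambda-\frac1n\sum_{i\in\mathcal B_j}Y_i'\bar w_j(X_i).$$
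The error $\hat\tau-\tau$ equals $(\hat\beta-\beta^*)/\lambda$ plus a centred term of variance at most $C/n$.

**Step 3: part (i).** Choose finite $h_l\le H(\varepsilon_l;\mathcal G_l)$ with $\varepsilon_l^2h_l\to\infty$. Lemma A.2 gives $N\gamma^2\to\infty$ and $N\ge c/\varepsilon_l$. Take $n=\lfloor c_1\sqrt N/\gamma\rfloor$. Eventually $\varepsilon_l^{-1/3}\le n\le N/4$, and $n\gamma^2\to\infty$.

Suppose $\hat\beta$ were uniformly root-$n$ consistent. Then $\hat\tau-\tau=o_P(\gamma)$ under both laws. Clip $\hat\tau$ to the range of $\tau$ in (D.2). Its two means then differ by at least $c\gamma-o(\gamma)$. By (D.1) and Pinsker's inequality, they differ by at most $Cc_1\gamma$. This is a contradiction for small $c_1$.

**Step 4: part (ii).** Lemma A.2 now gives a sequence with $N\to\infty$ and $N\gamma^2\ge c$. If $N\gamma^2$ is unbounded, the argument of Step 3 applies. Otherwise, pass to a subsequence on which it converges. Take $n=\lfloor\alpha N\rfloor$, with $\alpha$ so small that $\sqrt n\gamma\to b\in(0,1]$.

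Suppose $\hat\beta$ is centred root-$n$. Under each law, $\sqrt n\hat\tau=V_n+o_P(1)$, where $EV_n=\sqrt nE\tau$ and $EV_n^2\le V$. The constant $V$ does not depend on $\alpha$.

Let $T_n$ be $\sqrt n\hat\tau$ clipped to $[-t,t]$. Under each law,
$$|ET_n-\sqrt nE\tau|\le V/t+o(1),\qquad ET_n^2\le V+o(1).$$
The Cauchy–Schwarz inequality, and the bound of squared Hellinger distance by $\mathrm{KL}$, give
$$|E_1T_n-E_0T_n|^2\le2(E_1T_n^2+E_0T_n^2)\,\mathrm{KL}(Q_1\|Q_0).$$
Let $n\to\infty$ and then $t\to\infty$. By (D.1) and (D.2), $cb\le Cb\sqrt{V\alpha}$. This fails for small $\alpha$. ∎

### E. Proof of Theorem 6

For (i), Theorem 1 shows that (N) holds with $\Delta_n\to0$, or with $\Delta_n=O(1)$ in the $O$ case. Here we use
$$\int_{1/n}^{n^{-1/5}}\frac{d\varepsilon}{\varepsilon\log(1/\varepsilon)}=\log5.$$
Theorem 3 then applies.

For (ii), choose a nondecreasing sequence $A_j\to\infty$ with $1\le A_j\le\sqrt j$, and with $A_j\le\inf_{n\ge2^j}a_n$ for large $j$. Put $h_j=4^jA_j^2/j^2$ and $N_j=\lceil e^{h_j}\rceil$. The confounders are signs $x_{j,i}$ for $j\ge3$ and $1\le i\le N_j$. Set $x_{j,0}=0$. Let $\mathcal G$ consist of the log-odds of
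$$\pi(x)=\tfrac12+\sum_{j\ge3}2^{-j}x_{j,i_j},\qquad0\le i_j\le N_j.$$

Truncating the sum gives $H(C2^{-j})\le Ch_j$. Let $j$ be the first index with $h_j\ge n4^{-j}$. Then $j\asymp\log n$ and $2^j\le n$. Lemma A.1, applied at level $j-1$, gives a learning rate of order
$$2^{-j}\le n^{-1/4}(A_j/j)^{1/2}.$$
This implies both stated rates.

For the lower bound, let all signs be independent and uniform. For $j\in\mathcal J=\{j:n^{0.3}\le2^j\le n^{0.4}\}$, draw $i_j$ independently and uniformly from $\{1,\dots,N_j\}$. Set the other indices to zero. Define
$$f=\sum_{j\in\mathcal J}2^{-j}x_{j,i_j},\qquad u=\frac12\sum_{j\in\mathcal J}\sqrt{h_j/n}\;x_{j,i_j}.$$
Take propensity score $\frac12+f$ and outcome regression $u/(\frac12+f)$. This law is admissible for large $n$, because $\sup|u|\to0$.

Compare it with the law that has $f=u=0$, for which $\beta^*=0$. The likelihood ratio is $1+2f+2Yu$ for a treated unit and $1-2f$ otherwise. Two such ratios have inner product $1+4E(ff')+2E(uu')$. So the mixture of $n$-sample laws satisfies
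$$1+\chi^2\le\prod_{j\in\mathcal J}\big[1+N_j^{-1}\exp\{4n4^{-j}+h_j/2\}\big]\to1,$$
because $n4^{-j}\le n^{0.4}=o(h_j)$.

Every law in the mixture has
$$\beta^*=E\frac{u}{1/2+f}=-4E(uf)+O(n^{-0.6})=-\frac2{\sqrt n}\sum_{j\in\mathcal J}\frac{A_j}j+O(n^{-0.6}).$$
The last sum diverges. A uniformly root-$n$ consistent estimator would therefore distinguish the mixture from the null law, contradicting $\chi^2\to0$. ∎

### F. Proof of Theorem 8

**Part (i).** Each hidden unit is a mixture of halfspace indicators. By Haussler (1995), these indicators have $L^2(Q)$ covering numbers at most $(C/r^2)^{p+1}$ at radius $r\le1$. Choose $r^2=Cn^{-1/(4(p+1))}$. Then an $r$-net has at most $n^{1/4}$ elements, and $r^2\le C(\log n)^{-9/4}$ for large $n$.

We use a two-level approximation, as in Makovoz (1996). Replace each indicator by an element of a $c\varepsilon$-net. Write that element as a member of the $r$-net plus a remainder of norm at most $r$. Cover the combinations of $r$-net members by a volume argument.

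A combination of remainders, with total absolute weight at most $M$, is within $Mr/\sqrt m$ of $M$ times an average of $m$ signed remainders or zeros. This follows by sampling the terms at random. Taking $m=\lceil Cr^2/\varepsilon^2\rceil$ gives
$$H(\varepsilon;\mathcal N_p)\le Cn^{1/4}\log n+C(1+r^2/\varepsilon^2)\,p\log n\qquad(\varepsilon\ge1/n).$$
So (C) holds with $\Delta_n=C(\log n)^{-1/4}$.

**Part (ii).** Let $p$ be large and put $\theta=p^{-1/4}$. A volume argument gives unit vectors $a_1,\dots,a_m$ with $\log m\asymp p\log p$ and $|a_i^\top a_j|\le1-\theta^2$ for $i\ne j$.

Let $Z$ be standard Gaussian in $\mathbb R^p$, and let $X$ be the centre of the cube plus $Z/(2|Z|)$. Each $1\{a_i^\top Z>0\}$ is an $L^2$ limit of hidden units in $X$.

Two functions $\operatorname{sign}(a^\top Z)$ whose directions have inner product $\rho$ have covariance
$$\frac2\pi\arcsin\rho=\sum_l\alpha_l\rho^l.$$
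Here $\alpha_l=0$ for even $l$, and $\alpha_l\asymp l^{-3/2}$ for odd $l$. The $l$th term comes from Hermite degree $l$.

Project these functions onto degrees at least $d=\lceil\theta^{-2}\log(2m)\rceil$. The resulting Gram matrix has diagonal $\kappa\asymp d^{-1/2}$. Its other entries are at most $\kappa(1-\theta^2)^d\le\kappa/(2m)$ in absolute value. Its smallest eigenvalue is therefore at least $\kappa/2$.

Form $k=\lfloor\sqrt m\rfloor$ disjoint groups of $k$ directions, and select one direction from each. Greedy selection gives $\exp(ck\log k)$ choices that differ pairwise in at least $k/2$ groups. The corresponding functions $(M/k)\sum1\{a_i^\top Z>0\}$ are separated by $c\sqrt{\kappa/k}$. The separation persists, with a smaller constant, for steep sigmoids and a large empirical law. So at $\varepsilon_p=c\sqrt{\kappa/k}$,
$$\varepsilon_p^2H(\varepsilon_p;\mathcal N_p)\ge c\kappa\log k\ge cp^{1/4}\to\infty,\qquad\log(1/\varepsilon_p)\ge cp\log p.$$

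Theorem 4(i) gives sample sizes $n_p$, with $\log n_p\ge cp\log p$, at which root-$n$ consistency fails over $\mathcal P(\mathcal N_p)$. For large $C_*$ we have $C_*\log n_p/\log\log n_p\ge p$. The classes are nested in the dimension, so the claim follows. ∎
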